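# Positive zeros and the infinite horizon limit of the linear quadratic regulator with positive controls

Claude

*Autonomous unpublished manuscript*

This paper determines when the Linear Quadratic Regulator Problem with non-negative controls and a stability requirement is the limit of its finite horizon versions. The system is assumed to be positively stabilizable. The answer depends on the *positive zeros*: the unobservable eigenvalues and the real zeros with a non-negative input direction. For a positive definite control weight, optimal controls exist for all initial states if and only if no positive zero lies on the imaginary axis. They exist and are the limits of the finite horizon optimal controls if and only if no positive zero lies in the closed right half plane, and the convergence is then exponential. For any control weight, singular or not, the value functions converge at an algebraic rate if no positive zero lies in the open right half plane. For left invertible systems this condition is also necessary. It is no longer sufficient if the orthant is replaced by a Lorentz cone.

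## 1. Introduction

An infinite horizon regulator with positive controls is not given by a Riccati equation, and is usually approximated by solving problems on long finite horizons. These problems impose no stability. One therefore has to know whether their solutions approach the best *stabilizing* solution.

The finite horizon problem goes back to Pachter (1980). The passage to the limit was justified by Heemels, van Eijndhoven and Stoorvogel (1998, Theorems 8–10) under three assumptions: positive stabilizability, a positive definite control weight, and the minimum phase property. They obtain existence of the optimal control, convergence of values and controls without a rate, and a maximum principle. The first assumption just says that the optimal cost is finite. We replace the third by conditions that are necessary and sufficient, and add rates. For the convergence of values we also remove the second.

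Among later contributions, Goebel (2005, 2010) and Goebel and Subbotin (2007) use convex duality to study the infinite horizon value function and its Hamilton–Jacobi equation, including for conical constraints. Esteve *et al.* (2022) obtain the long time behaviour of the value function for convex control sets. They assume detectability, an invertible state matrix, and a definite control weight without cross term, which implies the minimum phase property. Della Rossa *et al.* (2026) give sufficient conditions for nonlinear systems in terms of coercive storage functions. To our knowledge, exact conditions have not been given for the problem with positive controls.

Without constraints the role of the zeros is classical (Willems 1971, Trentelman *et al.* 2001). Zeros on the imaginary axis obstruct existence, and zeros in the open right half plane separate the optimal costs with and without stability. A related fact is null controllability with vanishing energy (Priola and Zabczyk 2003). Tests involving only real eigenvectors in a cone are familiar from controllability and stability theory (Brammer 1972, Aubin *et al.* 1986, Goebel 2013). Our existence theorem and exponential estimates combine an argument of that type with the method of Datko (1970).

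The main result is Theorem 1, which allows zeros of any multiplicity on the imaginary axis. Trajectories of finite cost may then grow polynomially. They have to be brought to rest at vanishing extra cost without violating the constraint. We first cut off such a trajectory while ignoring the constraint. We then restore positivity by adding a polynomial trajectory with zero output. A duality argument shows that a polynomial trajectory of the required degree exists in each input channel. Convexity alone does not give the theorem, as a counterexample with the Lorentz cone shows.

Section 2 states the problem and defines positive zeros. Section 3 contains an example in which the constraint restores convergence. Section 4 collects tools for steering at small cost. Section 5 treats the value functions and section 6 the optimal controls. Conclusions follow in section 7, and two technical proofs are given in the appendix.

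## 2. Problem formulation

Consider the system

$$\dot x=Ax+Bu,\qquad z=Cx+Du \tag{1}$$

with real matrices, $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. We write $\|\cdot\|_{[a,b]}$ for the $L_2$-norm on $[a,b]$ and $\|\cdot\|$ for that on $[0,\infty)$. Inequalities and the parts $u^\pm=\max(\pm u,0)$ are taken componentwise. The letter $c$ denotes positive constants that depend only on the system and may change from line to line.

A *solution* of (1) has a locally square integrable input. It is *positive* if $u\ge0$ and *output-nulling* if $z=0$. A positive solution on $[0,\infty)$ is *admissible* if $x,u\in L_2$. In that case $x(t)\to0$.

**Problem 1:** *Given $x_0$ and $T<\infty$, minimize $\|z\|^2_{[0,T]}$ over the positive solutions with $x(0)=x_0$.*

**Problem 2:** *Given $x_0$, minimize $\|z\|^2$ over the admissible solutions with $x(0)=x_0$.*

The infima are denoted by $V^T(x_0)$ and $V^\infty(x_0)$. Both are positively homogeneous of degree two, and $V^T\le V^\infty$. **Throughout, $(A,B)$ is positively stabilizable**: every $x_0$ has an admissible solution.

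The system matrix is

$$\Sigma(s)=\begin{pmatrix}sI-A&-B\\ C&D\end{pmatrix}.$$

The system is *left invertible* if $\Sigma(s)$ has full column rank for some $s$. This holds in particular if $D$ is injective. The finitely many points where the rank then drops are the transmission zeros. Minimum phase means that they all have negative real part.

**Definition 1—Positive zero:** A number $\lambda\in\mathbb C$ is a *positive zero* if $\Sigma(\lambda)\binom vw=0$ for some $(v,w)\ne0$ such that either

1. $\lambda$, $v$ and $w$ are real and $w\ge0$; or
2. $w=0$, that is, $\lambda$ is an unobservable eigenvalue of $(C,A)$. □

In both cases

$$(x(t),u(t))=\operatorname{Re}\big(e^{\lambda t}(v,w)\big) \tag{2}$$

is a positive output-nulling solution. For a left invertible system we have $v\neq0$, and every positive zero is a transmission zero. The positive zeros are then found by an observability test and one linear feasibility problem for each real zero.

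## 3. Motivating example

Take the pendulum of Heemels *et al.* (1998), which is positively stabilizable, with a different output:

$$\dot x_1=x_2,\qquad \dot x_2=-x_1-u,\qquad z=x_2+u.$$

The zeros are $(1\pm i\sqrt3)/2$, so the system is not minimum phase. Without the constraint, $u=-x_2$ has zero cost on every finite horizon. However, $z^2\ge4x_2u=-2\frac{d}{dt}|x|^2$, so every stabilizing control costs at least $2|x_0|^2$. The finite horizon approximation fails.

With the constraint $u\ge0$, the growing oscillation with zero output is no longer available. The system is observable and has no real zeros, hence no positive zeros. By Theorem 3 below, values and controls converge exponentially.

## 4. Steering at small cost

Put $W=\sqrt{V^\infty}$. Sums of admissible solutions are admissible, so $W$ is subadditive. The first lemma bounds the cost of repairing errors in the dynamics and in the constraint.

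**Lemma 1—Compensation of errors:** *There is a constant $K$ such that $W(x)\le K|x|$ and the following holds. If $u,d\in L_2[a,b]$ and $\dot x=Ax+Bu+d$ on a bounded interval $[a,b]$, then*

$$W(x(a))\le\|Cx+Du\|_{[a,b]}+K\big(\|d\|_{[a,b]}+\|u^-\|_{[a,b]}\big)+W(x(b)). \tag{3}$$

**Proof:** Choose admissible solutions starting at the signed unit vectors $\pm e_j$. At some common time $\tau$ all their states have $\ell^1$-norm at most $1/2$. Non-negative combinations therefore halve the $\ell^1$-norm of any state $x$ in time $\tau$, with state and input of $L_2$-norm at most $c|x|$. Repeating this gives an admissible solution whose $L_1$- and $L_2$-norms are at most $c|x|$. In particular $W(x)\le c|x|$. Let $(x^{\pm j},u^{\pm j})$ be such solutions starting at $\pm e_j$.

For (3), take $a=0$. Replacing $u$ by $u^+$ and $d$ by $d-Bu^-$ changes the output by $Du^-$, so we may assume $u\ge0$. Extend $d$ by zero, and continue after time $b$ with a nearly optimal admissible solution. Now add

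$$\sum_j\Big(d_j^-*(x^{+j},u^{+j})+d_j^+*(x^{-j},u^{-j})\Big).$$

This pair starts at zero, has non-negative input and solves the state equation with disturbance $-d$. By Young's inequality its $L_2$-norm is at most $c\|d\|$. The sum is admissible, and (3) follows. □

**Lemma 2—Polynomial solutions:** *If $(x,u)$ is a positive output-nulling solution on $[0,\infty)$ that is polynomial in $t$, then $W(x(t))=0$ for all $t\ge0$.*

**Proof:** We use induction on the degree, starting from the zero solution. By (3), $W(x(t))$ is non-decreasing, so it suffices to treat large times. A non-negative polynomial is eventually non-decreasing. After a time shift we may thus assume that every $u_i$ is non-decreasing on $[0,\infty)$, and need only show $W(x(0))=0$.

For $T>0$ put

$$(\bar x,\bar u)(t)=(x,u)(t)-\frac1T\int_{\max(t-T,0)}^t(x,u)(s)\,ds.$$

Then $\bar u\ge0$ and $C\bar x+D\bar u=0$. On $[0,T]$ the state equation holds with disturbance $-x(0)/T$. On $[T,\infty)$ the pair is a polynomial solution of lower degree, so $W(\bar x(T))=0$. Hence (3) gives $W(x(0))\le K|x(0)|/\sqrt T$. Let $T\to\infty$. □

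The next lemma involves no sign constraint. Its constant is independent of the system matrices, which allows us to apply it with weights that depend on $T$. Let $\chi_T$ be the continuous function that equals $1$ on $[0,2T]$, equals $0$ on $[3T,\infty)$ and is affine in between.

**Lemma 3—Uniform cut-off:** *Let $\dot x=Ax+\mathsf B\omega$, $y=\mathsf Cx+\mathsf D\omega$ be a controllable system with $\mathsf D$ injective and without transmission zeros in the open right half plane. Let $(x,\omega,y)$ be an $L_2$-solution on $[0,\infty)$ with $x(0)=0$, and let $T>0$. Then there is an $L_2$-solution $(\tilde x,\tilde\omega,\tilde y)$, equal to the given one on $[0,2T]$, such that $h=\tilde y-\chi_Ty$ satisfies*

$$T\sup|h|+\sqrt T\,\|h\|\le c_0\int_0^\infty e^{-t/T}|y(t)|\,dt .$$

*The constant $c_0$ depends only on the dimensions of $x$, $\omega$ and $y$.*

The proof is given in the appendix.

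## 5. Value functions

In this section $D$ is arbitrary. We use the condition

$$\text{no positive zero lies in the open right half plane.} \tag{Z}$$

### 5.1. Growth of positive controls

Let $\mathcal M$ be the $\mathbb R[s]$-module of all polynomial vectors $\mu$ for which there are polynomial vectors $\xi,\eta$ with

$$(sI-A^\top)\xi(s)=C^\top\eta(s),\qquad \mu(s)=B^\top\xi(s)+D^\top\eta(s). \tag{4}$$

**Lemma 4—Growth indices:** *Under (Z) there are integers $k_1,\dots,k_m\ge0$ with both of the following properties.*

1. *There is $\mu\in\mathcal M$ such that each $\mu_i$ is positive on $(0,\infty)$ and vanishes at $0$ to order exactly $k_i$.*
2. *There is a polynomial positive output-nulling solution $(x^*,u^*)$ on $[0,\infty)$ with $u_i^*(t)\ge t^{k_i-1}$ whenever $k_i\ge1$.*

This is also proved in the appendix. The first property bounds the growth of every positive control, as we show next. The second says that this growth is attained at zero cost.

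**Lemma 5:** *Under (Z) there are $c,\nu$ such that, for $S\ge1$, every positive solution on $[0,2S]$ satisfies*

$$\int_0^Su_i\,dt\le cS^{k_i}M,\qquad |x(S)|\le cS^\nu M,\qquad\text{where } M=|x(0)|+\int_0^{2S}|z|\,dt.$$

**Proof:** Take $\mu$ from Lemma 4, with $\xi,\eta$ as in (4), and write $\mu_i(s)=\sum_j\mu_{ij}s^j$. The ratio $\mu_i(r)/\sum_j|\mu_{ij}|r^j$ is continuous and positive on $(0,\infty)$, and tends to $1$ at both ends. So all these ratios are at least some $\delta>0$.

Fix an integer $L$ larger than the degrees of $\xi,\eta,\mu$. Take it so large that $\theta_j=L(L-1)\cdots(L-j+1)/L^j$ satisfies $|\theta_j-1|\le\delta/2$ for $j\le\deg\mu$. On $[0,2S)$ put

$$\psi(t)=\Big(1-\frac t{2S}\Big)^L,\qquad r(t)=\frac L{2S-t}.$$

Then $(-d/dt)^j\psi=\theta_jr^j\psi$. Define $\xi_\psi=\xi(-d/dt)\psi$, and likewise $\eta_\psi$ and $\mu_\psi$. These functions are bounded uniformly in $S\ge1$, and $\xi_\psi(2S)=0$. Moreover,

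$$(\mu_\psi)_i\ge\frac\delta2\,\psi\sum_j|\mu_{ij}|r^j\ge\frac\delta2\,\mu_{ik_i}r^{k_i}\psi .$$

The right side is non-negative, and is at least $cS^{-k_i}$ on $[0,S]$. By (1) and (4),

$$\frac d{dt}\big(\xi_\psi^\top x\big)=\mu_\psi^\top u-\eta_\psi^\top z.$$

Integration over $[0,2S]$ gives $\int\mu_\psi^\top u\,dt\le cM$. Since $u\ge0$, the first estimate follows.

By (Z) there is $G$ such that $A+GC$ has no eigenvalue in the open right half plane. Its exponential grows at most polynomially. The second estimate now follows from the first and from $\dot x=(A+GC)x+(B+GD)u-Gz$. □

### 5.2. Connection between finite and infinite horizons

**Theorem 1—Convergence of the value functions:** *Let $(A,B)$ be positively stabilizable and let $D$ be arbitrary.*

1. *If no positive zero lies in the open right half plane, then there are $c,\alpha>0$ such that*
$$0\le V^\infty(x_0)-V^T(x_0)\le c\,T^{-\alpha}|x_0|^2\qquad(x_0\in\mathbb R^n,\ T\ge1). \tag{5}$$
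2. *If the system is left invertible and has a positive zero in the open right half plane, then there is $x_0$ with $V^T(x_0)=0$ for all finite $T$ and $V^\infty(x_0)>0$.*

*Thus, for left invertible systems, (Z) is equivalent to pointwise convergence $V^T\to V^\infty$, and also to (5).*

The main step bounds the remaining cost at time $T$ in terms of the output, although the state at that time may be large.

**Lemma 6:** *Under (Z), every admissible solution satisfies, for $T\ge1$,*

$$W(x(T))\le\|z\|_{[T,3T]}+\frac{cN}{\sqrt T},\qquad\text{where } N=|x_0|+\int_0^\infty e^{-t/(4T)}|z|\,dt .$$

**Proof:** (i) *Cutting off.* Put $\bar x=x-(1-t)^+x_0$. Then $\bar x(0)=0$ and

$$\dot{\bar x}=A\bar x+Bu+d,$$

where $d=x_0+(1-t)Ax_0$ on $[0,1]$ and $d=0$ afterwards. Regard this as a system with input $\omega=(u,d)$ and output

$$y=\big(C\bar x+Du,\ d,\ T^{-k_1}u_1,\dots,T^{-k_m}u_m\big).$$

It is controllable and its feedthrough matrix is injective. Its transmission zeros are the unobservable eigenvalues of $(C,A)$. So Lemma 3 applies.

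By Lemma 5 and the inequality $|x_0|+\int_0^{2jT}|z|\,dt\le e^{j/2}N$,

$$T^{-k_i}\int_0^\infty e^{-t/T}u_i\,dt\le\sum_{j\ge1}e^{1-j}\,T^{-k_i}\int_0^{jT}u_i\,dt\le cN\sum_{j\ge1}j^{k_i}e^{-j/2}.$$

Hence $\int_0^\infty e^{-t/T}|y|\,dt\le cN$. Lemma 3 now gives an $L_2$-pair $(\tilde x,\tilde u)$, equal to $(x,u)$ on $[T,2T]$, such that on $[T,\infty)$

$$\dot{\tilde x}=A\tilde x+B\tilde u+h_d,\qquad C\tilde x+D\tilde u=\chi_Tz+h_z,\qquad \tilde u_i=\chi_Tu_i+T^{k_i}h_i .$$

Here $h=(h_z,h_d,h_1,\dots,h_m)$ satisfies $\sup|h|\le cN/T$ and $\|h\|\le cN/\sqrt T$.

(ii) *Restoring positivity.* Let $a=(\max_ik_i)\sup|h|$. With $(x^*,u^*)$ from Lemma 4, define for $t\ge T$

$$(x^\sharp,u^\sharp)(t)=a\int_T^{\min(t,2T)}(x^*,u^*)(t-s)\,ds .$$

This pair has zero output, $x^\sharp(T)=0$ and $u^\sharp\ge0$. It solves the state equation with disturbance $ax^*(0)$ on $[T,2T]$. On $[2T,\infty)$ it is a polynomial solution of (1). By Lemma 2, $W(x^\sharp(b))=0$ for $b\ge2T$.

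If $k_i\ge1$ and $t\ge2T$, then

$$u_i^\sharp(t)\ge aT^{k_i}/k_i\ge T^{k_i}|h_i(t)|.$$

Thus $\tilde u_i+u_i^\sharp\ge0$ on $[T,\infty)$. If $k_i=0$, the negative part of $\tilde u_i+u_i^\sharp$ is at most $|h_i|$. Applying (3) to the sum of the two pairs on $[T,b]$, and using subadditivity at time $b$, we get

$$W(x(T))\le\|z\|_{[T,3T]}+c\big(\|h\|+a\sqrt T\big)+K|\tilde x(b)|.$$

Since $\tilde x(b)\to0$ as $b\to\infty$, the lemma follows. □

**Proof of Theorem 1:** (1) We turn Lemma 6 into a rate by a weighted form of the hole-filling argument of Widman (1971).

Let $|x_0|=1$ and call the horizon $H$. Since $V^\infty(x_0)\le K^2$, we may assume $H\ge36$. Put $S=H/2$ and $R=\sqrt H$, so that $3R\le S$. For $0<\varepsilon\le1$ choose a positive solution on $[0,H]$ with

$$\|z\|^2_{[0,H]}\le V^H(x_0)+\varepsilon\le K^2+1 .$$

Lemma 5 gives $|x(S)|\le cS^{\nu+1}$. Keep the solution on $[0,S]$ and continue it admissibly with output norm at most $cS^{\nu+1}$. For $1\le T\le R$, the continuation contributes at most

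$$c\sqrt R\,S^{\nu+1}e^{-\sqrt H/8}\le c$$

to the quantity $N$ in Lemma 6.

Let $\kappa(r)=r^{1/2}e^{-r/4}$. The Cauchy–Schwarz inequality gives

$$\Big(\int_0^Se^{-t/(4T)}|z|\,dt\Big)^2\le cT\int_0^S\kappa(t/T)|z|^2\,dt ,$$

and $\kappa$ has a positive lower bound on $[1,3]$. Put $\Delta=V^\infty(x_0)-\|z\|^2_{[0,S]}$. Since $V^\infty(x_0)\le\|z\|^2_{[0,T]}+V^\infty(x(T))$, Lemma 6 yields

$$\Delta+\int_T^S|z|^2\,dt\le\frac cT+c\int_0^S\kappa(t/T)|z|^2\,dt\qquad(1\le T\le R). \tag{6}$$

Let $0<\gamma\le1/4$ and $g(t)=\min(\max(t,1),R)^\gamma$. For $1\le T\le R$ and $t>0$ we have $T^\gamma\le g(t)\max(1,T/t)^{1/4}$. Therefore

$$\int_1^RT^{\gamma-1}\kappa(t/T)\,dT\le g(t)\int_0^\infty\max(1,r^{-1/4})\,\kappa(r)\,\frac{dr}r\le c\,g(t).$$

Multiply (6) by $\gamma T^{\gamma-1}$ and integrate over $[1,R]$. This gives

$$\Delta(R^\gamma-1)+\int_0^S(g-1)|z|^2\,dt\le c_1\gamma\Big(1+\int_0^Sg|z|^2\,dt\Big),$$

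where $c_1$ depends only on the system. Choose $\gamma=\min(1/4,1/c_1)$. The integral on the right is then absorbed, and $\Delta(R^\gamma-1)\le K^2+2$. Finally, $\Delta\ge V^\infty(x_0)-V^H(x_0)-\varepsilon$. Letting $\varepsilon\to0$ proves (5) with $\alpha=\gamma/2$.

(2) Let $\lambda$ be a positive zero with $\operatorname{Re}\lambda>0$, and let $x_0$ be the initial state of (2). Then $V^T(x_0)=0$ for all finite $T$. Let $\Sigma^\ell$ be a rational left inverse of $\Sigma$. The Laplace transform of (2) is the rational function $\Sigma^\ell(s)\binom{x_0}0$. It has a non-zero residue at $\lambda$.

Suppose there were admissible solutions $(x_j,u_j,z_j)$ from $x_0$ with $\|z_j\|\to0$. Their transforms

$$\binom{\hat x_j(s)}{\hat u_j(s)}=\Sigma^\ell(s)\binom{x_0}{\hat z_j(s)}$$

are holomorphic in the open right half plane. On a sufficiently small circle around $\lambda$ they converge uniformly to $\Sigma^\ell(s)\binom{x_0}0$. Integration along the circle shows that the residue vanishes, a contradiction. □

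Left invertibility cannot simply be dropped from the second part, as the case $C=0$, $D=0$ shows.

### 5.3. Sharpness

In the following examples $A$ is stable and $D=I$. The first shows that (5) cannot be replaced by an exponential estimate.

**Example 1:** Let $\ddot y+2\dot y+y=u$ and $z=\ddot y$, with state $(y,\dot y)$. The only zero is $0$. Take $x_0=(1,-\varepsilon)$ with $\varepsilon=1/(T+2)$. The function $y=1-\varepsilon t$ gives $u\ge0$ on $[0,T]$, so $V^T(x_0)=0$.

The free response and the impulse response of $y$ are non-negative. Hence every positive solution satisfies

$$0\le y(t)=1-\varepsilon t+\int_0^t(t-s)z(s)\,ds.$$

Taking $t=2/\varepsilon$ gives $V^\infty(x_0)-V^T(x_0)\ge\frac38(T+2)^{-3}$. □

**Example 2:** There are systems for which no $\alpha>1$ is possible. Let $\sigma>0$ be a Liouville number, write $\partial=d/dt$, and take

$$u=(\partial+1)^5y,\qquad z=\partial(\partial^2+1)(\partial^2+\sigma^2)y.$$

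Condition (Z) holds. Every solution satisfies $u=u^0+z+g*z$ with a fixed bounded kernel $g$. Here $u^0$ is a trigonometric sum with frequencies $0,1,\sigma$, and $x_0\mapsto u^0$ is a linear bijection onto these sums.

Given $N\geq1$, choose integers $p,q$ with $q$ large and $\varepsilon=|q\sigma-p|\le q^{-N}$. Put $T=\pi/(2\varepsilon)$. For $r\in[T,2T]$ we have $|q\sigma r-pr|\in[\pi/2,\pi]$. So $r$ or $\sigma r$ has distance at least $c/q$ from $2\pi\mathbb Z$, and

$$f(r):=2-\cos r-\cos\sigma r\ge\delta:=c/q^2.$$

Take $u^0(t)=f(2T-t)-\delta$. Then $|x_0|\le c$ and $V^T(x_0)=0$. On an interval of length $c\sqrt\delta$ starting at $2T$ we have $u^0\le-\delta/2$. Averaging $u\ge0$ over that interval gives

$$\delta\le c\big(\delta^{-1/4}+\sqrt T\big)\|z\|\le c\sqrt T\|z\|.$$

Hence $V^\infty(x_0)\ge cT^{-1-4/N}$ for arbitrarily large $T$, and $N$ is arbitrary. □

**Example 3:** Theorem 1 fails for the Lorentz cone $\{u: u_1,u_3\ge0,\ u_1u_3\ge u_2^2\}$. Let $z=u-x$ and

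$$\dot x_1=z_1,\qquad\dot x_2=x_1+z_2,\qquad\dot x_3=2x_2+z_3 .$$

The only transmission zero is $0$. Put $\tau=1+t$ and $x_0=(1,1,1)$. The solution $x=u=(1,\tau,\tau^2)$ shows that $V^T(x_0)=0$ for all finite $T$.

For any control in the cone, $u_1-2u_2/\tau+u_3/\tau^2\ge0$. Using $x=u-z$, the function $f=2x_2/\tau-x_3/\tau^2$ therefore satisfies

$$\dot f=\frac2\tau\Big(x_1-\frac{2x_2}\tau+\frac{x_3}{\tau^2}\Big)+\frac{2z_2}\tau-\frac{z_3}{\tau^2}\ge-\frac{2|z_1|+6|z_2|+3|z_3|}\tau\ge-\frac{7|z|}\tau .$$

A stabilizing control takes $f$ from $1$ to $0$, so $V^\infty(x_0)\ge1/49$. □

## 6. Optimal controls

In this section $D$ is injective. Put $D^\dagger=(D^\top D)^{-1}D^\top$, $F=-D^\dagger C$, $A_0=A+BF$ and $C_0=C+DF$. Every solution satisfies

$$\dot x=A_0x+BD^\dagger z,\qquad u=Fx+D^\dagger z,\qquad C_0x=(I-DD^\dagger)z. \tag{7}$$

In particular, $x_0$ and $z$ determine the solution.

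### 6.1. Existence and uniqueness

Let $\Lambda$ be the imaginary axis or the closed right half plane. Write $x=x'+x''$, where $x'$ lies in the real spectral subspace $X_\Lambda$ of $A_0$ associated with $\Lambda$, and $x''$ lies in the complementary spectral subspace.

**Lemma 7:** *If $\Lambda$ contains no positive zero, there are $c,\tau>0$ such that every positive solution on $[t,t+\tau]$ satisfies*

$$|x'(t)|\le c\big(|x''(t)|+\|z\|_{[t,t+\tau]}\big).$$

**Proof:** For $v\in X_\Lambda$ put

$$\Phi_\tau(v)=\|C_0e^{A_0\cdot}v\|_{[0,\tau]}+\|(Fe^{A_0\cdot}v)^-\|_{[0,\tau]}.$$

The set $\mathcal N$ on which all $\Phi_\tau$ vanish is a closed convex cone, invariant under $e^{A_0t}$ for $t\ge0$. On the invariant subspace $\mathcal N\cap-\mathcal N$ we have $F=0$ and $C_0=0$, hence $A=A_0$ and $C=0$. Since $\Lambda$ contains no unobservable eigenvalue, $\mathcal N$ is pointed.

Suppose $\mathcal N\ne\{0\}$. For large $\rho$, the matrix $(\rho I-A_0)^{-1}=\int_0^\infty e^{-\rho t}e^{A_0t}dt$ maps $\mathcal N\setminus\{0\}$ into itself. Brouwer's theorem, applied on a compact base of $\mathcal N$, gives an eigenvector $v\in\mathcal N$ of $A_0$. Its eigenvalue is real and lies in $\Lambda$. It is a positive zero with $w=Fv\ge0$, a contradiction.

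So $\mathcal N=\{0\}$. The functions $\Phi_\tau$ are continuous, positively homogeneous and non-decreasing in $\tau$. By compactness of the unit sphere, $\Phi_\tau(v)\ge c|v|$ on $X_\Lambda$ for some $\tau$.

By (7), $x(t+s)$ differs from $e^{A_0s}x'(t)$ by at most $c(|x''(t)|+\|z\|_{[t,t+\tau]})$ for $0\le s\le\tau$. Also $|C_0x|+|(Fx)^-|\le c|z|$, because $u\geq0$. These two estimates give the required bound on $\Phi_\tau(x'(t))$. □

**Theorem 2—Existence and uniqueness:** *Let $(A,B)$ be positively stabilizable and $D$ injective. Problem 2 has an optimal control for every $x_0$ if and only if no positive zero lies on the imaginary axis. Optimal controls are unique.*

**Proof:** Suppose there is no such zero, and let $\Lambda$ be the imaginary axis. Along an admissible solution, $x''$ is an $L_2$-solution of a linear equation driven by $z$, whose matrix has no imaginary eigenvalues. Integrate its stable part forward from $0$ and its antistable part backward from $\infty$. This gives $\|x''\|\le c(|x_0|+\|z\|)$. By Lemma 7 and (7),

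$$\|x\|+\|u\|\le c(|x_0|+\|z\|).$$

A minimizing sequence therefore has a weakly convergent subsequence. The admissible pairs from $x_0$ form a closed convex set, and the cost is weakly lower semicontinuous, so the limit is optimal. Uniqueness follows from strict convexity in $z$ and from (7).

Conversely, let $\lambda$ be an imaginary positive zero. The solution (2) is bounded and not in $L_2$. Multiplying it by $1-t/T$ on $[0,T]$ produces the disturbance $-x/T$ and the final state $0$. By (3), $W(x(0))\le c/\sqrt T$ for all $T$. An optimal solution from $x(0)$ would thus have $z=0$. By (7) it would equal (2), which is not admissible. □

### 6.2. Convergence and the maximum principle

We use the following finite horizon results of Heemels *et al.* (1998, Theorems 2 and 3, Lemma 3 and equation (31)), which require only that $D$ is injective. Problem 1 has a unique optimal solution $(x_T,u_T,z_T)$, and $V^T$ is continuously differentiable. The function $\phi_T(t)=\nabla V^{T-t}(x_T(t))$ satisfies

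$$\dot\phi_T=-A^\top\phi_T-2C^\top z_T,\qquad u_T=P_\Omega\Big(-\tfrac12(D^\top D)^{-1}\big(B^\top\phi_T+2D^\top Cx_T\big)\Big) \tag{8}$$

on $[0,T]$. Here $P_\Omega$ is the projection on $\mathbb R^m_+$ in the inner product defined by $D^\top D$. We extend $x_T,u_T,z_T$ by zero beyond $T$.

**Theorem 3—Convergence of the optimal controls:** *Let $(A,B)$ be positively stabilizable and $D$ injective. The following are equivalent.*

1. *No positive zero lies in the closed right half plane.*
2. *For every $x_0$, Problem 2 has an optimal control and $V^T(x_0)\to V^\infty(x_0)$.*
3. *For every $x_0$, Problem 2 has an optimal control $u_\infty$ and $\|u_T-u_\infty\|\to0$.*

*In that case there are $c,\beta>0$ such that, for $T\ge1$ and for $f$ equal to each of $x,u,z$,*

$$V^\infty(x_0)-V^T(x_0)\le ce^{-\beta T}|x_0|^2,\qquad \|f_T-f_\infty\|+\sup_{t\ge0}|f_T-f_\infty|\le ce^{-\beta T}|x_0|. \tag{9}$$

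*Moreover, $u_\infty$ is Lipschitz continuous, and (8) holds for $T=\infty$ with a costate satisfying $|\phi_\infty(t)|\le ce^{-\beta t}|x_0|$.*

**Proof:** Statement 3 implies $z_T\to z_\infty$ in $L_2$ on bounded intervals. Hence $\liminf V^T\ge V^\infty$, which gives statement 2. Statement 2 implies statement 1 by Theorems 1 and 2. Now assume statement 1. Then $u_\infty$ exists by Theorem 2, and it remains to prove the estimates. Take $|x_0|=1$.

(i) *Decay.* Let $\Lambda$ be the closed right half plane, so that the equation for $x''$ is stable. Let $s<T\le\infty$. Use Lemma 7 on $[s,T-\tau]$, and (7) on the remaining interval of length at most $\tau$. This gives

$$\sup_{[s,T]}|x_T|+\|x_T\|_{[s,T]}\le c\big(|x_T(s)|+\|z_T\|_{[s,T]}\big)\le c|x_T(s)|.$$

The last step uses the optimality principle and $V^{T-s}(x)\le K^2|x|^2$. It follows that, for $s\le t\le T$,

$$(t-s)|x_T(t)|^2\le c\|x_T\|^2_{[s,t]}\le c|x_T(s)|^2.$$

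So the state is halved in a fixed time. Thus $|x_T(t)|\le ce^{-\gamma t}$ for some $\gamma>0$ independent of $T$.

(ii) *Convergence in $L_2$.* The output $z_T$ has minimal norm in a convex subset of $L_2[0,T]$ that contains the restriction of $z_\infty$. Hence

$$\|z_\infty-z_T\|^2\le V^\infty(x_0)-V^T(x_0)\le V^\infty(x_T(T))\le ce^{-2\gamma T}.$$

By (7) and step (i), there is $\rho>0$ such that on $[0,T]$

$$|x_T(t)-x_\infty(t)|\le c\min\big(e^{\rho t-\gamma T},\,e^{-\gamma t}\big)\le ce^{-\gamma t/2}e^{-\theta\gamma T},\qquad\theta=\frac{\gamma}{2(\rho+\gamma)}.$$

Together with the decay of $x_\infty$, this proves (9) for $x$. The $L_2$-estimate for $u$ follows from (7).

(iii) *Uniform convergence.* The functions $V^T$ are convex and lie between $0$ and $K^2|x|^2$, so $|\nabla V^T(x)|\le4K^2|x|$. By (8), the functions $\phi_T,u_T,\dot x_T,\dot\phi_T$ are therefore bounded by $ce^{-\gamma t}$ on $[0,T]$. Since $P_\Omega$ is Lipschitz, $u_T$ is Lipschitz on $[0,T]$, uniformly in $T$.

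By the Arzelà–Ascoli theorem, a subsequence of $(\phi_T,u_T)$ converges locally uniformly. By step (ii) the limit of the controls is $u_\infty$. Passing to the limit in (8) proves the last assertion of the theorem, and $|u_\infty(t)|\le ce^{-\gamma t}$.

Finally, an $L$-Lipschitz function $f$ on $[0,T]$, with $T\ge1$, satisfies

$$\sup|f|\le c\big(\|f\|_{[0,T]}+L^{1/3}\|f\|_{[0,T]}^{2/3}\big).$$

Apply this to $u_T-u_\infty$, and use the decay of $u_\infty$ beyond $T$. This gives the uniform estimate for $u$, and hence for $z$. □

## 7. Conclusions

For positively stabilizable systems with a definite control weight, the positive zeros decide whether the infinite horizon problem is solvable and whether it is the limit of the finite horizon problems. Those on the imaginary axis obstruct existence, and those in the open right half plane obstruct convergence of the values. No other zero matters for these questions. Theorem 3 contains Theorems 8–10 of Heemels *et al.* (1998), with exponential rates and under the weakest hypothesis for which their conclusions hold together. Theorem 1 also covers singular weights and problems without an optimal control.

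We have not determined the best exponent in (5), beyond showing that it cannot exceed $1$ in general. An exact convergence criterion for systems that are not left invertible also remains open.

## Appendix

The $L_1$-bound in the next lemma is a crude form of a known comparison between peak and energy gains (Boyd and Doyle 1987). We prove it together with the pointwise bound, by successively extracting Blaschke factors.

**Lemma 8:** *Let $f$ be a proper complex rational function with at most $n$ poles, counted with multiplicity, all in the open left half plane. Suppose $|f|\le1$ on the imaginary axis. Write $f=f(\infty)+\hat g$, with $\hat g$ the Laplace transform of $g$. Then*

$$[f]:=|f(\infty)|+\int_0^\infty|g|\,dt+\sup_{t\ge0}t|g(t)|\le9^n.$$

**Proof:** The norm $[\,\cdot\,]$ is submultiplicative, because $t(g_1*g_2)=(tg_1)*g_2+g_1*(tg_2)$. The claim is clear for constant $f$. Otherwise let $\lambda$ be a pole and put $b(s)=(s+\bar\lambda)/(s-\lambda)$. Then $|b|=1$ on the imaginary axis and $[b]=3+2/e<4$.

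Write $f=f(-\bar\lambda)+bf_1$. The maximum modulus principle gives $|f(-\bar\lambda)|\le1$. The function $f_1$ is proper and stable, has at most $n-1$ poles, and is bounded by $2$ on the axis. By induction, $[f]\le1+8\cdot9^{n-1}\le9^n$. □

**Proof of Lemma 3:** In this proof constants depend only on the dimensions. By rescaling time we may assume $T=1$. Write $\chi=\chi_1$ and $E=(\mathsf D^\top\mathsf D)^{-1/2}$. Proper rational matrices act on signals as causal filters with zero initial state.

We use a standard consequence of Riccati theory (Zhou *et al.* 1996, chapter 13). For a stabilizable system with injective feedthrough $\mathsf D$, whose system matrix has full column rank on the imaginary axis, there is a stabilizing state feedback for which the closed-loop transfer matrix, multiplied on the right by $E$, is isometric on that axis.

Apply this to $(A-I,\mathsf B,\mathsf C,\mathsf D)$. We obtain $\mathsf F$ such that the eigenvalues $\rho_1,\dots,\rho_n$ of $A_{\mathsf F}=A+\mathsf B\mathsf F$ satisfy $\operatorname{Re}\rho_j<1$, and

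$$R(s)=\big((\mathsf C+\mathsf D\mathsf F)(sI-A_{\mathsf F})^{-1}\mathsf B+\mathsf D\big)E$$

satisfies $R(s)^*R(s)=I$ on $\operatorname{Re}s=1$. Put $\ell=E^{-1}(\omega-\mathsf Fx)$. Then $y=R\ell$, so $\hat\ell=R^*\hat y$ on $\operatorname{Re}s=1$. Lemma 8, applied to the entries of $R(s+1)$, and Young's inequality give

$$\int_0^\infty e^{-t}|\ell|\,dt\le cM,\qquad M:=\int_0^\infty e^{-t}|y|\,dt .$$

Next we move the poles. Let $q(s)=\det(sI-A_{\mathsf F})$ and

$$R_1(s)=R(s)\frac{q(s)}{q(s+2)},\qquad \ell_1=\frac{q(s+2)}{q(s)}\,\ell=\prod_j\Big(1+\frac2{s-\rho_j}\Big)\ell .$$

Then $y=R_1\ell_1$. Each factor in the product has norm at most $1+2e^3$ on $L_1[0,3]$, so $\int_0^3|\ell_1|\,dt\le cM$. Since $qR$ is polynomial, $R_1$ is proper and stable.

We claim that $R_1$ has norm at most $1$ on the imaginary axis. The matrix

$$R(s)\prod_j\frac{s-\rho_j}{s-2+\bar\rho_j}$$

is proper, has no poles in $\operatorname{Re}s\le1$, and is isometric on $\operatorname{Re}s=1$. Hence its norm is at most $1$ on $\operatorname{Re}s=0$. On that line $|s-2+\bar\rho_j|=|s+2-\rho_j|$, which proves the claim. By Lemma 8, $R_1=R_1(\infty)+\hat g$ with $|g(t)|\le c/t$.

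Now define

$$\tilde\ell=\frac{q(s)}{q(s+2)}(\chi\ell_1),\qquad \dot{\tilde x}=A_{\mathsf F}\tilde x+\mathsf BE\tilde\ell,\quad\tilde x(0)=0,\qquad\tilde\omega=\mathsf F\tilde x+E\tilde\ell .$$

The transfer matrix from $\chi\ell_1\in L_2$ to $\tilde x$ is $\operatorname{adj}(sI-A_{\mathsf F})\mathsf BE/q(s+2)$, which is stable. So this is an $L_2$-solution. By causality it equals the given one on $[0,2]$. Its output is $R_1(\chi\ell_1)$. The feedthrough terms cancel in $h$, and

$$h(t)=\int_0^{\min(t,3)}g(t-s)\big(\chi(s)-\chi(t)\big)\ell_1(s)\,ds .$$

Since $|\chi(s)-\chi(t)|\le\min(1,t-s)$, the kernel is bounded by $c\min(1,1/(t-s))$. This function of $t-s$ is bounded and square integrable. Young's inequality gives $\sup|h|+\|h\|\le cM$. □

**Proof of Lemma 4:** We use the Gordan–Stiemke alternative: a subspace of $\mathbb F^m$ either contains a strictly positive vector or is orthogonal to a non-zero non-negative vector. It holds over every ordered field $\mathbb F$, by Fourier–Motzkin elimination.

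(i) *Local positivity.* Let $\mathbb F\supseteq\mathbb R$ and $\lambda\in\mathbb F$. A vector $w$ is orthogonal to

$$\mathcal L=\{B^\top\xi+D^\top\eta:(\lambda I-A^\top)\xi=C^\top\eta\}$$

exactly when $\Sigma(\lambda)\binom vw=0$ for some $v$.

First take $\mathbb F=\mathbb R$ and $\lambda>0$. By (Z), $\mathcal L$ contains a strictly positive vector. Also by (Z), the matrix $(\lambda I-A^\top,\ -C^\top)$ has full row rank. By Cramer's rule, the corresponding pair $(\xi,\eta)$ extends to a rational solution of (4) that is regular at $\lambda$. Multiplying by the square of a common denominator that is non-zero at $\lambda$, we obtain an element of $\mathcal M$ that is strictly positive near $\lambda$.

Next take $\mathbb F=\mathbb R(s)$ and $\lambda=s$, with $\mathbb F$ ordered by the sign for small positive $s$. A non-zero $w\ge0$ orthogonal to $\mathcal L$ would make every small positive number a positive zero. So, after clearing denominators, $\mathcal M$ has an element that is strictly positive on some interval $(0,a]$. Ordering $\mathbb F$ by the sign for large $s$ gives an element that is strictly positive on some $[b,\infty)$.

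(ii) *The indices and the polynomial solution.* Among the elements of $\mathcal M$ that are strictly positive on some $(0,a]$, choose $\mu^0$ so that the sum of the orders $k_i$ of its components at $0$ is minimal. Let $J=\{i:k_i\ge1\}$. If $J$ is empty, take $(x^*,u^*)=0$. Otherwise consider the polynomial solutions of

$$Q(d/dt)\binom xu=0,\qquad Q(s)=\begin{pmatrix}sI-A&-B\\ C&D\\0&\operatorname{diag}(s^{k_i})\end{pmatrix}.$$

For these, the constant vectors $(u_i^{(k_i-1)})_{i\in J}$ form a subspace of $\mathbb R^J$. We claim that it contains a strictly positive vector.

If not, it is orthogonal to some non-zero $(w_i)_{i\in J}\ge0$. Let $r(s)$ be the polynomial row whose entry at $u_i$ is $w_is^{k_i-1}$ for $i\in J$, and whose other entries vanish. Then $r(d/dt)$ annihilates every polynomial solution. It follows that $\pi r$ is a polynomial combination of the rows of $Q$, for some scalar polynomial $\pi$ with $\pi(0)=1$.

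To see this, note that unimodular differential operators are bijections on polynomial vectors. The Smith form therefore reduces the assertion to scalar equations $q(d/dt)y=0$. Their polynomial solutions are the polynomials of degree less than the order of $q$ at $0$, or all polynomials if $q=0$. The corresponding entry of the transformed row must vanish to at least that order, which is the assertion.

Write $\pi r=(-\xi^\top,\eta^\top,\zeta^\top)Q$. Then $\xi,\eta$ satisfy (4) with a vector $\mu'\in\mathcal M$ such that

$$\mu_i'=w_is^{k_i-1}+O(s^{k_i})\qquad(i\in J).$$

For large $N$, the element $\mu'+N\mu^0$ is strictly positive for small $s>0$. Its $i$th component has order $k_i-1$ if $i\in J$ and $w_i>0$, and order $k_i$ otherwise. This contradicts minimality and proves the claim.

So there is a polynomial output-nulling solution with $u_i=0$ for $i\notin J$, and with $u_i$ of degree $k_i-1$ and positive leading coefficient for $i\in J$. After a large time shift, all coefficients of these $u_i$ are positive. After scaling, the leading coefficients are at least $1$. This proves the second property.

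(iii) *Global positivity.* By step (i) and compactness, $(0,\infty)$ is a finite union of consecutive intervals $(0,a_1],[a_1,a_2],\dots,[a_l,\infty)$, on each of which some element of $\mathcal M$ is strictly positive. On the first we take $\mu^0$. We join the intervals one at a time.

Suppose $\mu$ is strictly positive on $(0,a]$, with orders $k_i$ at $0$, and $\mu'$ is strictly positive on the next interval $I$. Both are strictly positive on some $[a-\delta,a+\delta]$ with $0<\delta<a$. For large $N>\max_ik_i$ and all $i$,

$$(s/a)^N|\mu_i'|<\mu_i\ \text{ on }(0,a-\delta],\qquad (s/a)^N\mu_i'>|\mu_i|\ \text{ on }I\cap[a+\delta,\infty).$$

Thus $\mu+(s/a)^N\mu'\in\mathcal M$ is strictly positive on $(0,a]\cup I$ and has the same orders at $0$. Finitely many steps give the first property. □
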